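# Covert Multi-Access Communication with a Non-Covert User under Maximal Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two covert users and one non-covert user who transmit to one receiver over a non-degenerate finite channel, observed by a warden that knows the non-covert message. The known limits of this system average the error probability over the messages. We instead require reliability for every choice of messages and keys, with deterministic encoders. Let $D$ be the divergence that a covert 1-symbol creates at the receiver, as a function of the non-covert symbol. We achieve the average-error expressions with $\mathbb E[D]$ replaced by $-\log\mathbb E[e^{-D}]$. This is optimal when the non-covert symbols induce linearly independent laws at the receiver and the warden's strength exceeds a threshold determined by the receiver's channel. We then obtain the entire message–key capacity region if the warden can cancel the non-covert signal, and its face at the largest non-covert rate otherwise. Under the same linear independence, the maximal-error region is strictly smaller than the average-error region for a warden of any strength, provided $D$ is not constant under the capacity-achieving input. The threshold cannot be dropped from the exact results.

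## I. Introduction

Covert communication protects low-rate devices, such as sensors, by hiding the fact that they transmit. On most memoryless channels it is limited to the order of $\sqrt n$ nats in $n$ channel uses [1]–[3], and the same holds on multiple-access channels (MACs) [4]. Bounhar, Sarkiss, and Wigger [5]–[7] added a non-covert user whose message is given to the warden, and studied the tradeoff between its rate, the covert rates, and the secret-key rates.

These works impose covertness for *every* non-covert message, but reliability only *on average*. A sensor chooses neither what it must report nor what its neighbor sends at that moment. We therefore ask which rates remain achievable when every combination of messages and keys must be decodable.

On a single covert link, this requirement does not change the first-order limit [8]. On ordinary MACs, Dueck [9] showed that it can reduce the capacity region. No general formula is known there (see the discussion in [10]), although randomized encoders remove the loss [11]. The mixed setup has a difficulty of its own. A covert codeword occupies $O(\sqrt n)$ positions, so the non-covert user puts unfavorable symbols on all of them with probability $e^{-O(\sqrt n)}$. Such events are invisible on average, but they are on the same scale as the size of the covert codebook.

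Our results are as follows.

- We give a single-letter achievable region for all non-degenerate channels (Theorem 1).
- We prove a matching converse for sufficiently strong wardens, when the non-covert symbols induce linearly independent laws at the receiver. It covers the whole region if the warden can cancel the non-covert signal. Otherwise it is exact at the largest non-covert rate, and leaves an explicit additive gap below that rate (Theorem 2 and Corollary 1).
- Under the same independence condition, maximal error causes a strict loss for a warden of any strength, provided the capacity-achieving non-covert symbols are not all equally favorable to a covert user (Corollary 2).
- Against weak wardens, our single-letter region can be exceeded (Proposition 1).

The converse shows that *covertness itself* prevents the users from avoiding bad pairs of codewords. We plant unfavorable symbols on the support of a random covert codeword, and show that this is no easier to detect than the covert transmission. The comparison exchanges one output at a time, as in the theory of less-noisy channels [12], [13]. Planting has also been used to find members of a spread family inside a random set [14].

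## II. Notation

We follow the notation of [13], with natural logarithms. We write $\mathbb D$ for relative entropy, $\chi^2$ for the chi-squared divergence, and $|\cdot|$ for the $\ell_1$-norm of a vector or the size of a set. The output law of a channel $\Theta$ with input law $p$ is $p\Theta$. Positive constants $c,C$ may change between lines and do not depend on $n$ or on the code. The index $\ell$ ranges over $\{1,2\}$.

## III. Problem Statement

We use the setup of [6]. Users 1 and 2 have binary inputs, and User 3 has a finite input alphabet $\mathcal X_3$. The channel is memoryless with finite outputs. When Users 1 and 2 send $a\in\{00,10,01,11\}$ and User 3 sends $x$, the receiver's output has law $\Gamma^Y_{a,x}$ and the warden's output has law $\Gamma^Z_{a,x}$. Put $e_1=10$ and $e_2=01$. Let $\Gamma_0$ be the channel $x\mapsto\Gamma^Y_{00,x}$, and let $C_3$ be its capacity.

The messages $W_1,W_2,W_3$ and keys $S_1,S_2$ are independent and uniform on sets of sizes $\mathsf M_1,\mathsf M_2,\mathsf M_3,\mathsf K_1,\mathsf K_2$. All encoders are deterministic, and User 3 always sends $x_3^n(W_3)$.

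*Under $\mathcal H=0$:* Users 1 and 2 send zeros, and the receiver decodes $W_3$.

*Under $\mathcal H=1$:* User $\ell$ sends a codeword determined by $(W_\ell,S_\ell)$, which we identify with its support $A_\ell\subseteq\{1,\dots,n\}$. The receiver decodes all three messages.

The receiver knows $\mathcal H$ and both keys. The *maximal error probability* is the largest conditional error probability over $\mathcal H$ and all $(w_1,w_2,w_3,s_1,s_2)$. The warden knows $W_3$. Let $\delta_{n,w_3}$ be the divergence of its output law under $\mathcal H=1$ from its output law under $\mathcal H=0$, given $W_3=w_3$.

Fix a budget $\delta=\delta_n\to0$ and set
$$N=\sqrt{n\delta},\qquad \alpha=N/n,$$
where we assume $N/\log n\to\infty$. A non-negative tuple $(r_1,r_2,R_3,k_1,k_2)$ is *achievable* if some sequence of codes has vanishing maximal error, satisfies $\max_{w_3}\delta_{n,w_3}\le\delta$, and has
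$$\liminf\frac{\log\mathsf M_\ell}{N}\ge r_\ell,\quad \liminf\frac{\log\mathsf M_3}{n}\ge R_3,\quad \limsup\frac{\log\mathsf K_\ell}{N}\le k_\ell.$$
The set $\mathcal C_{\max}$ of achievable tuples is closed, by a diagonal argument. Define $\mathcal C_{\rm avg}$ in the same way with the average error probability.

Let
$$d_\ell(x)=\mathbb D(\Gamma^Y_{e_\ell,x}\|\Gamma^Y_{00,x}),\qquad D_Z^{(\ell)}(x)=\mathbb D(\Gamma^Z_{e_\ell,x}\|\Gamma^Z_{00,x}),$$
and let $\mathsf G(x)$ be the $2\times2$ matrix with entries
$$\mathsf G_{\ell\ell'}(x)=\sum_z\frac{(\Gamma^Z_{e_\ell,x}(z)-\Gamma^Z_{00,x}(z))(\Gamma^Z_{e_{\ell'},x}(z)-\Gamma^Z_{00,x}(z))}{\Gamma^Z_{00,x}(z)},$$
summed over the support of $\Gamma^Z_{00,x}$. Write $\mathsf G(p)=\sum_xp(x)\mathsf G(x)$, and let $\lambda$ be the smallest eigenvalue of any $\mathsf G(x)$. The *strength* of the warden is
$$\kappa=\min\Big\{\log(1+\lambda),\ \min_x\min_Q\mathbb D(Q\|\Gamma^Z_{00,x})\Big\},$$
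where $Q$ ranges over the mixtures of $\Gamma^Z_{10,x},\Gamma^Z_{01,x},\Gamma^Z_{11,x}$.

Throughout, the channel is *non-degenerate*, meaning:

1. For each $x$, the four laws $\Gamma^Y_{a,x}$ have a common support, and so do the four laws $\Gamma^Z_{a,x}$.
2. $d_{\min}=\min_{\ell,x}d_\ell(x)>0$.
3. $\kappa>0$.

We say that the warden *can cancel User 3* if $\mathsf G(x)$ and $D_Z^{(\ell)}(x)$ do not depend on $x$. This holds, for example, when the known symbol $X_3$ only permutes the warden's outputs, as on modulo-additive channels.

## IV. Coding Scheme, Main Results, and Numerical Example

### A. Coding Scheme

We keep the multiplexing and the decoding order of [6]. The new feature is that each covert codeword has its own decoding threshold.

*Code construction:* Fix a finite-valued $T$, a law $P_{TX_3}$, vectors $\rho_t=(\rho_{1,t},\rho_{2,t})$ with positive entries, and small constants $\eta,\zeta>0$. Divide the block into phases $t$ of lengths $nP_T(t)+O(1)$. In phase $t$, all codewords of User 3 have the same type, which tends to $P_{X_3|T=t}$.

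Let $\Pi_\ell$ be the product law that puts a 1 in each position of phase $t$ with probability $\alpha\rho_{\ell,t}$. Let $\Pi'_\ell$ be $\Pi_\ell$ conditioned on the weight in each phase $t$ being within $\zeta N$ of $NP_T(t)\rho_{\ell,t}$. Draw the $\mathsf M_\ell\mathsf K_\ell$ codewords $A_\ell(w,s)$ independently from $\Pi'_\ell$.

*Decoding:* The receiver first decodes $W_3$ as if the channel were $\Gamma_0$, obtaining a codeword $x^n$. Define
$$\sigma_\ell(A,x^n)=\sum_{i\in A}d_\ell(x_i).$$
For each $\ell$, the receiver then outputs the unique $w$, if there is one, such that $A=A_\ell(w,S_\ell)$ satisfies
$$\sum_{i\in A}\log\frac{\Gamma^Y_{e_\ell,x_i}(Y_i)}{\Gamma^Y_{00,x_i}(Y_i)}\ \ge\ \sigma_\ell(A,x^n)-\eta N.\tag{1}$$

### B. Main Results

For a law $p$ on $\mathcal X_3$ and $\theta\in(0,1]$, define
$$\psi_{\ell,\theta}(p)=-\frac1\theta\log\sum_xp(x)e^{-\theta d_\ell(x)},\qquad \psi_{\ell,0}(p)=\sum_xp(x)d_\ell(x).$$
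By Jensen's inequality, $\psi_{\ell,\theta}(p)<\psi_{\ell,0}(p)$ for $\theta>0$, unless $d_\ell$ is constant on the support of $p$.

Let $\mathcal R_\theta$ be the closure of the set of non-negative tuples that satisfy
$$r_\ell\le\mathbb E\big[\rho_{\ell,T}\,\psi_{\ell,\theta}(P_{X_3|T})\big],\tag{2}$$
$$k_\ell\ge\mathbb E\big[\rho_{\ell,T}\big(D_Z^{(\ell)}(X_3)-\psi_{\ell,\theta}(P_{X_3|T})\big)\big],\tag{3}$$
$$R_3\le I(X_3;Y\mid X_1=X_2=0,T),\tag{4}$$
for some finite-valued $T$, some $P_{TX_3}$, and some $\rho_t\in[0,\infty)^2$ with
$$\mathbb E\big[\rho_T^\top\mathsf G(X_3)\rho_T\big]\le2.\tag{5}$$
Six values of $T$ suffice, by the Fenchel–Eggleston theorem.

The deterministic scheme of [6], [7, Theorem 1] shows that $\mathcal R_0\subseteq\mathcal C_{\rm avg}$. That result bounds the mean of $\delta_{n,w_3}$. To bound the maximum, leave some slack in (5) and keep a fixed fraction of User 3's messages.

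**Theorem 1.** $\mathcal R_1\subseteq\mathcal C_{\max}$.

For the converse we need one parameter of the receiver's channel. A *$\theta$-probe* consists of a channel $\Theta$ from $\mathcal X_3$ to a finite alphabet, and functions $g_1,g_2\ge0$ on that alphabet, such that
$$\mathbb D(p\Theta\|p'\Theta)\le\mathbb D(p\Gamma_0\|p'\Gamma_0)\quad\text{for all }p,p',\tag{6}$$
$$\sum_o\Theta(o|x)g_\ell(o)=e^{-\theta d_\ell(x)}\quad\text{for all }x,\ell.\tag{7}$$
Condition (6) says that $\Gamma_0$ is less noisy than $\Theta$. The *cost* of the probe is
$$\max_{\ell,p}\ \log\frac{\mathbb E_{p\Theta}[g_\ell^2]}{(\mathbb E_{p\Theta}[g_\ell])^2}.$$
Let $b(\theta)$ be the infimum of the costs, with $b(\theta)=\infty$ if there is no probe. It does not depend on the warden. Put $\Delta=\max_{\ell,x,x'}|d_\ell(x)-d_\ell(x')|$.

**Lemma 1.**

(a) If the rows of $\Gamma_0$ are linearly independent, then $b(\theta)<\infty$ for all $\theta\in(0,1]$, and $b(\theta)\to0$ as $\theta\to0$.

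(b) If the rows have disjoint supports, then $b(\theta)\le2\log\cosh(\theta\Delta/2)$.

**Theorem 2.** Let $\theta\in(0,1]$ and an integer $m\ge2$ satisfy $\kappa>2m\,b(\theta)$. Let $(r_1,r_2,R_3,k_1,k_2)\in\mathcal C_{\max}$.

(a) If the warden can cancel User 3, the tuple lies in $\mathcal R_\theta$.

(b) If $R_3=C_3$, the tuple lies in $\mathcal R_\theta$.

(c) In all cases, with $\Delta_m=\Delta/\sqrt{2m\lambda}$,
$$\big((r_1-\Delta_m)^+,\,(r_2-\Delta_m)^+,\,R_3,\,k_1+\Delta_m,\,k_2+\Delta_m\big)\in\mathcal R_\theta.$$

For the remaining statements, assume that the rows of $\Gamma_0$ are linearly independent. Then $b(1)$ is finite and $\Gamma_0$ has a unique capacity-achieving input law $p^*$.

**Corollary 1.** Suppose that $\kappa>4b(1)$.

(a) If the warden can cancel User 3, then $\mathcal C_{\max}=\mathcal R_1$.

(b) Whether or not it can, a tuple with $R_3=C_3$ is achievable if and only if some $\rho\in[0,\infty)^2$ with $\rho^\top\mathsf G(p^*)\rho\le2$ satisfies
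$$r_\ell\le\rho_\ell\,\psi_{\ell,1}(p^*),\qquad k_\ell\ge\rho_\ell\big(\mathbb E_{p^*}[D_Z^{(\ell)}]-\psi_{\ell,1}(p^*)\big).$$

**Corollary 2.** Suppose that $d_\ell$ is not constant on the support of $p^*$. For every $\kappa>0$, even with unrestricted key rates, the largest $r_\ell$ at $R_3=C_3$ is strictly smaller in $\mathcal C_{\max}$ than in $\mathcal C_{\rm avg}$.

The next result shows that Corollary 1(a) needs some condition on the warden's strength.

**Proposition 1.** Fix $p$ and $\rho\in(0,\infty)^2$ with $\rho^\top\mathsf G(p)\rho<2$. Fix non-negative $r_\ell<\rho_\ell\psi_{\ell,0}(p)$ and $R_3<I(p,\Gamma_0)$. Weaken the warden by replacing $\Gamma^Z_{a,x}$ with $(1-\varepsilon)\Gamma^Z_{00,x}+\varepsilon\Gamma^Z_{a,x}$. For all small $\varepsilon>0$, the tuple $(r_1/\varepsilon,r_2/\varepsilon,R_3,0,0)$ is achievable. Under the hypothesis of Corollary 2, the weakened channel therefore has $\mathcal C_{\max}\ne\mathcal R_1$ for all small $\varepsilon$.

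### C. Numerical Example

Let $\mathcal X_3=\{0,1\}$. The receiver sees $X_3$, and sees $X_1$ and $X_2$ through independent binary symmetric channels. Their crossover probability is $0.03$ when $X_3=0$ and $0.07$ when $X_3=1$. The warden sees $X_1\oplus X_3$ and $X_2\oplus X_3$ through independent binary symmetric channels with crossover probability $0.05$. Then
$$d_\ell(0)\approx3.268,\quad d_\ell(1)\approx2.225,\quad D_Z^{(\ell)}\approx2.650,\quad \mathsf G\approx17.05\,\mathsf I.$$

Let $f(u)=\mathbb D(\mathrm{Bern}(0.05+0.9u)\|\mathrm{Bern}(0.05))$, which is convex and increasing. A mixture of $10,01,11$ has marginals with $u_1+u_2\ge1$, so its divergence at the warden is at least $f(u_1)+f(u_2)\ge2f(1/2)$. Hence $\kappa>1.66$. Lemma 1 gives $4b(1)<1.05$, so $\mathcal C_{\max}=\mathcal R_1$.

At $R_3=\log2$ we have
$$\psi_{\ell,1}(p^*)\approx2.616\ <\ D_Z^{(\ell)}\ <\ \psi_{\ell,0}(p^*)\approx2.746.$$
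Under average error, the covert rates can fill a quarter disc of radius about $0.940$ with zero key rates. Under maximal error, the radius is about $0.896$ with sufficient key. With zero key rates, **only $r_1=r_2=0$ is achievable**.

## V. Proof of Theorem 1

By continuity, we may assume that all $\rho_{\ell,t}$ are positive and that (5) is strict. Put
$$\Psi_\ell=\mathbb E[\rho_{\ell,T}\psi_{\ell,1}(P_{X_3|T})],\qquad \Phi_\ell=\mathbb E[\rho_{\ell,T}D_Z^{(\ell)}(X_3)].$$
Choose $\eta$ with $5\eta<d_{\min}\min_\ell\mathbb E[\rho_{\ell,T}]$, and then choose $\zeta$ sufficiently small. Set
$$\mathsf M_\ell=\lfloor e^{N(\Psi_\ell-5\eta)}\rfloor,\qquad \mathsf K_\ell=\lceil e^{N(\Phi_\ell-\Psi_\ell+7\eta)^+}\rceil.$$
For large $n$, we have $\log(\mathsf M_\ell\mathsf K_\ell)\ge N(\Phi_\ell+\eta)$. The event defining $\Pi'_\ell$ has $\Pi_\ell$-probability at least $1-e^{-cN}$.

User 3 concatenates constant-composition codes. At any rate below the right side of (4), their maximal error over $\Gamma_0$ can be made at most $e^{-cn}$ [13, Ch. 10].

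Fix one codeword $x^n$ of User 3. We show that the following properties hold with probability $1-o(1)$ over the covert codebooks, uniformly in $x^n$.

**(P1) Any two distinct entries of the covert codebooks overlap in at most $\zeta N$ positions.**

Given one codeword, the overlap with an independent draw from $\Pi_\ell$ has mean at most $C\alpha N$. It exceeds $\zeta N$ with probability at most $(eC\alpha/\zeta)^{\zeta N}$. Passing to $\Pi'_\ell$ at most doubles this probability. Since $\alpha\to0$ and there are $e^{O(N)}$ pairs, a union bound proves (P1).

**(P2) For each $\ell$ and each key $s$,**
$$\sum_we^{-\sigma_\ell(A_\ell(w,s),x^n)}\le e^{-3\eta N}.$$

Given its weights, a codeword is an independent uniform subset of each phase. By Maclaurin's inequality, the mean product of $k$ positive numbers sampled without replacement is at most the $k$-th power of their average. So each summand has mean at most $e^{-N(\Psi_\ell-\eta)}$, and the sum has mean at most $e^{-4\eta N}$.

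Each summand is also at most $e^{-d_{\min}|A|}\le e^{-4\eta N}$. Thus $e^{4\eta N}$ times the sum is a sum of independent $[0,1]$-valued variables with total mean at most 1. It exceeds $e^{\eta N}$ with probability at most $\exp(e-1-e^{\eta N})$. A union bound over the keys proves (P2).

**(P3) The warden's divergence given $x^n$ is at most $\delta$.**

We use the soft-covering bound of [15], with an auxiliary reference law as in [2]. Send $M$ i.i.d. codewords over a channel $W$, and let $Q$ be the expected output law. For any law $R$ and threshold $v$, the expected total variation between the induced output law and $Q$ is at most
$$\Pr\Big[\log\frac{W(Z|X)}{R(Z)}>v\Big]+\frac12\sqrt{e^v/M}.\tag{8}$$
To see this, discard the part of $W$ above the threshold. The remaining empirical mean has variance at most $e^vR(z)Q(z)/M$ at $z$, and Cauchy–Schwarz gives (8).

Apply (8) to User 1, with a fixed input of weight $O(N)$ at User 2. Let $R$ be the output law when User 1 is silent. Under $\Pi_1$, the log-likelihood ratio is a sum of independent bounded terms, with mean $N\Phi_1+o(N)$ and variance $O(N)$. Take $v=N(\Phi_1+\eta/2)$. By Bernstein's inequality, (8) is at most $e^{-cN}$, also under $\Pi'_1$.

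By convexity, we can therefore replace User 1's codebook by $\Pi'_1$, and then User 2's by $\Pi'_2$, at an expected cost of $e^{-cN}$ in total variation. Removing the conditioning has the same order of cost. By Markov's inequality, with probability $1-o(1)$ the warden's law is within $e^{-cN}$ of the product law induced by $\Pi_1\times\Pi_2$.

A Taylor expansion shows that this product law has divergence
$$\frac\delta2\Big(\mathbb E[\rho_T^\top\mathsf G(X_3)\rho_T]+o(1)\Big)\le(1-c)\delta$$
from the law under $\mathcal H=0$. The positive probabilities of the latter law are at least $e^{-Cn}$. By continuity of entropy, the two divergences differ by $O(ne^{-cN})=o(\delta)$. This proves (P3).

Some realization of the covert codebooks thus satisfies (P1)–(P3) for at least half of User 3's codewords. Discard the others.

*Error analysis.* Fix any messages and keys. The covert users change $O(N)$ output laws, each by a bounded likelihood ratio. Hence $W_3$ is decoded wrongly with probability at most $e^{O(N)-cn}$.

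Consider (1) with the true $x^n$. For the transmitted codeword, (P1) shows that the left side has mean at least $\sigma_\ell-C\zeta N$, where $C$ depends only on the channel. Its variance is $O(N)$. So (1) holds with probability $1-O(1/N)$.

Any other codeword meets the two transmitted ones in at most $2\zeta N$ positions. The exponential of its left side therefore has mean at most $e^{C\zeta N}\le e^{\eta N}$, and it passes (1) with probability at most $e^{-\sigma_\ell+2\eta N}$. By (P2), these probabilities sum to at most $e^{-\eta N}$.

All bounds are uniform in the messages and keys. Letting $\eta\to0$ proves the theorem. ∎

## VI. Proof of Theorem 2

Fix a sequence of codes achieving the tuple, and a $\theta$-probe of cost $b$ with $2mb<\kappa$. Write $\psi_\ell=\psi_{\ell,\theta}$. Let $\nu$ be the law of $X_3^n$, and put
$$\mu_{\ell,i}=\Pr(i\in A_\ell),\qquad \mathsf G_i=\mathbb E_\nu[\mathsf G(X_{3,i})].$$

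### A. A Comparison of Mixtures

For $u\ge0$ and $\tau\in[0,1]$, define
$$F_u(\tau)=(1-\tau)\log(1-\tau)+\int_0^\tau\big[1+\log(1-\tau+ve^u)\big]\,dv.$$

**Lemma 2.** If $Q\ll Q_0$, then
$$F_{\mathbb D(Q\|Q_0)}(\tau)\le\mathbb D\big((1-\tau)Q_0+\tau Q\,\|\,Q_0\big)\le F_{\log(1+\chi^2(Q\|Q_0))}(\tau).$$
Moreover, $F_u(\tau)-F_{u'}(\tau)\ge\frac12(1-e^{u'-u})\tau^2$ for $u\ge u'\ge0$.

*Proof.* Let $L=Q/Q_0$. Integrating the derivative of $y\log y$ shows that the middle term equals
$$(1-\tau)\log(1-\tau)+\mathbb E_Q\int_0^\tau\big[1+\log(1-\tau+vL)\big]\,dv.$$
The integrand is convex in $\log L$ and concave in $L$. Since $\mathbb E_Q\log L=\mathbb D(Q\|Q_0)$ and $\mathbb E_QL=1+\chi^2(Q\|Q_0)$, Jensen's inequality gives both bounds.

For the last claim, use $\log y\ge1-1/y$ and $1-\tau+ve^u\le e^u$. The two integrands then differ by at least $v(1-e^{u'-u})$. ∎

### B. Planting Unfavorable Symbols

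Pass $X_3^n\sim\nu$ through $\Theta$ to obtain $O^n$, with law $P_0$. Let $p_i=p_i(O^{i-1})$ be the law of $X_{3,i}$ given $O^{i-1}$. By (7), the function
$$L_{\ell,i}(o)=g_\ell(o)\,e^{\theta\psi_\ell(p_i)}$$
has mean 1 under $p_i\Theta$. It is uniformly bounded and has second moment at most $e^b$. For each set $A$,
$$P_{\ell,A}(o^n)=P_0(o^n)\prod_{i\in A}L_{\ell,i}(o_i)\tag{9}$$
is therefore a probability law. It generates the outputs sequentially and tilts those in $A$.

Define a law $\mathbb P$ as follows. Draw $A_1$ and $A_2$ independently from the covert codebooks. For each $\ell$, draw $m$ conditionally independent sequences from $P_{\ell,A_\ell}$. Let $\mathbf O_i$ collect the $2m$ symbols at time $i$. Under the reference law $\mathbb P_0$, the $2m$ sequences are i.i.d. with law $P_0$. Put
$$q_{\ell,i}=\mathbb P(i\in A_\ell\mid\mathbf O^{i-1}),\qquad q_i=(q_{1,i},q_{2,i}).$$
By independence of the users, $q_{\ell,i}$ is a symmetric function of the pasts of User $\ell$'s sequences only. Set it to zero when those pasts have probability zero.

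**Lemma 3.** For every $\beta\in(0,1]$,
$$\mathbb D(\mathbb P_{\mathbf O^n}\|\mathbb P_0)\le\delta,\qquad \sum_i\mathbb E|q_i|^2\le C\delta,\tag{10}$$
$$\sum_i\mathbb E\big[q_i^\top\mathsf G_iq_i\,\mathbf 1\{|q_i|\le\beta\}\big]\le2\delta(1+C\beta).\tag{11}$$

*Proof.* Fix a codeword $x^n$ of User 3. Generate the warden's output $Z^n$ from $(A_1,A_2,x^n)$, conditionally independently of $\mathbf O^n$.

Let $H_i$ be the divergence of the law of $(\mathbf O^i,Z_{i+1}^n)$ from the product of the $\mathbb P_0$-law of $\mathbf O^i$ and $\prod_{j>i}\Gamma^Z_{00,x_j}$. Then $H_0\le\delta$ and $H_n=\mathbb D(\mathbb P_{\mathbf O^n}\|\mathbb P_0)$.

Let $\pi_i$ be the law of $(X_{1,i},X_{2,i})$ given $U_i=(\mathbf O^{i-1},Z_{i+1}^n)$. Given $U_i$ and the input pair $a$, the output $Z_i$ has law $\Gamma^Z_{a,x_i}$. The vector $\mathbf O_i$ has a product law $V_a$ that depends only on $a$ and $\mathbf O^{i-1}$. Define
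$$f_i(\pi)=\mathbb D\Big(\sum_a\pi(a)\Gamma^Z_{a,x_i}\Big\|\Gamma^Z_{00,x_i}\Big),\qquad h_i(\pi)=\mathbb D\Big(\sum_a\pi(a)V_a\Big\|V_{00}\Big).$$
Expand $H_{i-1}$ and $H_i$ by the chain rule, taking $U_i$ first. This gives $H_{i-1}-H_i=\mathbb E[(f_i-h_i)(\pi_i)]$, and hence
$$H_n+\sum_i\mathbb E[(f_i-h_i)(\pi_i)]\le\delta.\tag{12}$$

For a law $\pi$, let $\tau=1-\pi(00)$, and let $u\in[0,1]^2$ be its two marginal probabilities of a 1. By (9) and convexity, every mixture of the $V_a$ has $\log(1+\chi^2)$ at most $2mb$ relative to $V_{00}$. Lemma 2 gives
$$(f_i-h_i)(\pi)\ge F_\kappa(\tau)-F_{2mb}(\tau)\ge c\tau^2.\tag{13}$$
Write $\tau_i,u_i$ for the quantities attached to $\pi_i$. Then (12) yields $H_n\le\delta$ and $\sum_i\mathbb E\tau_i^2\le C\delta$. Since $q_i=\mathbb E[u_i\mid\mathbf O^{i-1}]$ and $|u_i|\le2\tau_i$, this proves (10). By Jensen's inequality, it also gives
$$\sum_i(\mu_{1,i}+\mu_{2,i})^2\le C\delta.\tag{14}$$

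We turn to (11). All likelihood ratios are bounded, so uniformly in $\pi$,
$$f_i(\pi)=\tfrac12u^\top\mathsf G(x_i)u+O(\tau^3+\tau\pi(11)),$$
$$h_i(\pi)=\tfrac12u^\top\mathsf V_iu+O(\tau^3+\tau\pi(11)).$$
Here $\mathsf V_i$ is a function of $\mathbf O^{i-1}$. It is diagonal because the two users tilt different sequences, and its entries are at most $e^{mb}-1\le\lambda$. Thus $\mathsf H_i=\mathsf G(x_i)-\mathsf V_i$ is positive semidefinite and bounded.

For every $y\in\mathbb R^2$ with $|y|\le\beta$ and every $\pi$, we claim that
$$(f_i-h_i)(\pi)\ge y^\top\mathsf H_iu-\tfrac12y^\top\mathsf H_iy-C\beta(\tau^2+\pi(11)).\tag{15}$$
If $\tau\ge C_1\beta$ for a sufficiently large constant $C_1$, then (13) already bounds the left side below by $y^\top\mathsf H_iu$. Otherwise, (15) follows from the two expansions and $(u-y)^\top\mathsf H_i(u-y)\ge0$.

Apply (15) with $y_i=q_i\mathbf 1\{|q_i|\le\beta\}$, which is a function of $\mathbf O^{i-1}$. Since $\mathbb E[\pi_i(11)]=\mu_{1,i}\mu_{2,i}$, we obtain
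$$\sum_i\mathbb E[(f_i-h_i)(\pi_i)]\ge\tfrac12\sum_i\mathbb E[y_i^\top\mathsf H_iy_i]-C\beta\delta.$$

By the chain rule, $H_n=\sum_i\mathbb E[h_i(\bar\pi_i)]$, where $\bar\pi_i$ is the product law with marginals $q_i$. Use the expansion of $h_i$ when $|q_i|\le\beta$, and $h_i\ge0$ otherwise. This gives
$$H_n\ge\tfrac12\sum_i\mathbb E[y_i^\top\mathsf V_iy_i]-C\beta\delta.$$
Substituting the last two bounds into (12) gives (11) with $\mathsf G(x_i)$ in place of $\mathsf G_i$. The law of $q_i$ does not depend on $x^n$, so we can average over $x^n\sim\nu$. ∎

### C. Bounds on the Message and Key Sizes

*Covert messages.* This is where the maximal-error criterion is used. Take $\ell=1$; the other case is symmetric. Fix $s_1,w_2,s_2$ and a codeword $x^n$ of User 3. Let $R_w$ be the receiver's output law when $W_1=w$, and let $R_\varnothing$ be the law with User 1's codeword replaced by zeros.

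Write $A=A_1(w,s_1)$. Under $R_w$, the variable $\log(R_w/R_\varnothing)$ has mean at most $\sigma_1(A,x^n)+C|A\cap A_2|$ and variance at most $C|A|$. For large $n$, the decoding set of $w$ has $R_w$-probability at least $1/2$. By Chebyshev's inequality, its $R_\varnothing$-probability is at least
$$\tfrac14\exp\big(-\sigma_1(A,x^n)-C|A\cap A_2|-C\sqrt{|A|}\big).$$
The decoding sets are disjoint, so these quantities sum over $w$ to at most 1, *for every* $x^n$.

Average this inequality over $x^n\sim\nu$, apply Jensen's inequality over $w$, and then average over $s_1,w_2,s_2$. By (14), $\mathbb E|A_1\cap A_2|\le C\delta$ and $\mathbb E|A_1|\le CN$. We obtain, for either user,
$$\log\mathsf M_\ell\le\mathbb E_{A_\ell}\Big[-\log\mathbb E_\nu\,e^{-\sigma_\ell(A_\ell,X_3^n)}\Big]+o(N).\tag{16}$$

For fixed $A$, Jensen's inequality and (7) and (9) give
$$\big(\mathbb E_\nu e^{-\sigma_\ell(A,X_3^n)}\big)^\theta\ge\mathbb E_{P_0}\prod_{i\in A}g_\ell(O_i)=\mathbb E_{P_{\ell,A}}\exp\Big(-\theta\sum_{i\in A}\psi_\ell(p_i)\Big).$$
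One more application of Jensen's inequality turns (16) into
$$\log\mathsf M_\ell\le\sum_i\mathbb E\big[q_{\ell,i}\,\psi_\ell(p_i)\big]+o(N),\tag{17}$$
where the expectation is under $\mathbb P$ and $p_i$ is evaluated on the first of User $\ell$'s sequences.

*Keys.* Given $X_3^n=x^n$,
$$\log(\mathsf M_\ell\mathsf K_\ell)\ge I(X_\ell^n;Z^n)\ge\sum_i\mathbb E\,\mathbb D(P_{Z_i|X_\ell^n}\|\Gamma^Z_{00,x_i})-\delta,$$
because divergence from a product law is superadditive. When $X_{\ell,i}=1$, the $i$-th divergence is at least $D_Z^{(\ell)}(x_i)-C\mu_{3-\ell,i}$. Averaging over $x^n$ and using (14) gives
$$\log(\mathsf M_\ell\mathsf K_\ell)\ge\sum_i\mu_{\ell,i}\,\mathbb E_\nu[D_Z^{(\ell)}(X_{3,i})]-C\delta.\tag{18}$$

*Non-covert message.* Generate $Y^n$ through $\Gamma_0$ and $O^n$ through $\Theta$, independently given $X_3^n\sim\nu$. By (6), for $j<i$,
$$I(Y_i;O_j\mid O^{j-1},Y_{j+1}^{i-1})\le I(Y_i;Y_j\mid O^{j-1},Y_{j+1}^{i-1}).$$
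Exchanging one coordinate at a time gives $H(Y_i|Y^{i-1})\le H(Y_i|O^{i-1})$. Fano's inequality under $\mathcal H=0$ then yields
$$\log\mathsf M_3\le\sum_iI(X_{3,i};Y_i\mid O^{i-1})+o(n).\tag{19}$$

### D. Single-Letterization

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $\xi=q_J/\alpha$. Since $n\alpha^2=\delta$, (10) gives $\mathbb E|\xi|^2\le C$.

We can choose $B=B_n\to\infty$ such that
$$B^2\sqrt\delta\to0,\qquad B^2\,\mathbb P(|\xi|>B)\to0.$$
Indeed, $\sum_{k\ge0}4^k\,\mathbb P(|\xi|>2^k)\le C$. Let $k_n\to\infty$ with $16^{k_n}\sqrt\delta\to0$, and take $B=2^k$ for the smallest summand with $k_n\le k\le2k_n$.

Set $\tilde\xi_\ell=\min(\xi_\ell,B)$. Then $\mathbb E|\xi-\tilde\xi|\le C/B$, and (11) with $\beta=B\alpha$ gives
$$\mathbb E[\tilde\xi^\top\mathsf G_J\tilde\xi]\le2+o(1).\tag{20}$$
By (10) and Pinsker's inequality, replacing $\mathbb P$ by $\mathbb P_0$ changes the mean of any function of $(J,\mathbf O^n)$ bounded by $CB^2$ by $o(1)$. We may therefore evaluate the truncated versions of (17) and (18), as well as (20), under $\mathbb P_0$.

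Define $T=(J,O^{J-1})$ and $X_3=X_{3,J}$, using the unplanted pair $(X_3^n,O^n)$. Then $P_{X_3|T}=p_J$. For $t=(i,o^{i-1})$, let $\rho_{\ell,t}$ be the $\mathbb P_0$-mean of $\tilde\xi_\ell$ given that $J=i$ and that User $\ell$'s first sequence begins with $o^{i-1}$. Put $\bar\rho_J=\mathbb E[\rho_T\mid J]$. Inequalities (17)–(19) become
$$\log\mathsf M_\ell/N\le\mathbb E[\rho_{\ell,T}\psi_\ell(P_{X_3|T})]+o(1),\tag{21}$$
$$\log(\mathsf M_\ell\mathsf K_\ell)/N\ge\mathbb E[\bar\rho_{\ell,J}D_Z^{(\ell)}(X_3)]-o(1),\tag{22}$$
$$R_3\le I(X_3;Y\mid X_1=X_2=0,T)+o(1).\tag{23}$$

Under $\mathbb P_0$ and given $J$, the variables $\tilde\xi_1$ and $\tilde\xi_2$ are independent. Each is a symmetric function of $m$ i.i.d. sequences. Its centered conditional expectations given the individual sequences are orthogonal, so its variance is at least $m\operatorname{Var}(\rho_{\ell,T}\mid J)$. This is Hoeffding's projection argument [16]. Thus (20) implies
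$$\mathbb E[\bar\rho_J^\top\mathsf G_J\bar\rho_J]+m\sum_\ell\mathbb E\big[(\mathsf G_J)_{\ell\ell}\operatorname{Var}(\rho_{\ell,T}\mid J)\big]\le2+o(1).\tag{24}$$
In particular, $\mathbb E|\rho_T|$ is bounded. An excess of $o(1)$ in (5) can therefore be removed by rescaling, at a cost of $o(1)$ in (2) and (3).

*Part (a).* Here $\mathsf G$ is constant. Since $v^\top\mathsf Gv\le2\sum_\ell\mathsf G_{\ell\ell}v_\ell^2$ and $m\ge2$, (24) gives $\mathbb E[\rho_T^\top\mathsf G\rho_T]\le2+o(1)$. Since $D_Z^{(\ell)}$ is constant, we may replace $\bar\rho_J$ by $\rho_T$ in (22). Subtracting (21) from (22) gives (3). As $\mathcal R_\theta$ is closed, it contains the tuple.

*Part (c).* Keep $T$, but use $\bar\rho_J$ in place of $\rho_T$. By (24), this choice satisfies (5) up to $o(1)$. By Cauchy–Schwarz and (24), it lowers the right side of (21) by at most
$$\sqrt{\frac{2+o(1)}{m\lambda}\ \mathbb E\big[\operatorname{Var}(\psi_\ell(P_{X_3|T})\mid J)\big]}.\tag{25}$$
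The function $\psi_\ell$ takes values in an interval of length at most $\Delta$. So (25) is at most $\Delta_m+o(1)$, and (21)–(23) prove the claim.

*Part (b).* If $R_3=C_3$, then (23) gives
$$I(T;Y_J\mid J)=I(X_3;Y_J\mid J)-I(X_3;Y_J\mid T)\to0.$$
By (6), this implies $\mathbb E\,\mathbb D(P_{X_3|T}\Theta\|P_{X_3|J}\Theta)\to0$. By (7), $\psi_\ell(p)$ is a Lipschitz function of $p\Theta$. Pinsker's inequality now shows that (25) tends to zero, and the argument for part (c) applies with no gap. ∎

## VII. Proofs of the Remaining Statements

*Proof of Lemma 1.* For (a), use the output alphabet $\{0,1,2\}$ with
$$\Theta(\ell|x)=\eta e^{-\theta d_\ell(x)},\qquad g_\ell(o)=\mathbf 1\{o=\ell\}/\eta,$$
where $\eta\le1/4$. Then (7) holds and
$$\mathbb D(p\Theta\|p'\Theta)\le\chi^2(p\Theta\|p'\Theta)\le C\eta|p-p'|^2.$$
Linear independence and Pinsker's inequality give $\mathbb D(p\Gamma_0\|p'\Gamma_0)\ge c|p-p'|^2$. Thus (6) holds for small $\eta$, and the cost is finite.

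For small $\theta$, take $\Theta=\Gamma_0$ instead. The matrix $\Gamma_0$ has a right inverse $\mathsf R$. The function $g_\ell=1+\mathsf R(e^{-\theta d_\ell}-1)$ satisfies (7) and equals $1+O(\theta)$. It is therefore positive, and the cost tends to zero.

For (b), take $\Theta$ to be the identity and $g_\ell=e^{-\theta d_\ell}$. If $0<g_-\le g\le g_+$, then $\mathbb Eg^2\le(g_-+g_+)\mathbb Eg-g_-g_+$. This gives Kantorovich's inequality
$$\frac{\mathbb Eg^2}{(\mathbb Eg)^2}\le\frac{(g_-+g_+)^2}{4g_-g_+}\le\cosh^2(\theta\Delta/2).\qquad∎$$

*Proof of the corollaries.* Corollary 1(a) follows from Theorems 1 and 2 with $\theta=1$ and $m=2$.

Next consider parameters satisfying (5) for which the right side of (4) tends to $C_3$. By uniqueness of $p^*$, we have $P_{X_3|T}\to p^*$ in probability. By (5), $\rho_T$ is bounded in $L^2$, so $\mathbb E\rho_T$ converges along a subsequence to some $\rho$. By Cauchy–Schwarz, the right sides of (2) and (3) converge to their values for constant $T$ with parameters $(p^*,\rho)$.

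Restrict (5) to the event that $P_{X_3|T}$ is near $p^*$. On this event, $\mathsf G(P_{X_3|T})\succeq(1-\eta)\mathsf G(p^*)$ for an arbitrarily small $\eta$, and its complement contributes $o(1)$ to $\mathbb E\rho_T$. Jensen's inequality gives $\rho^\top\mathsf G(p^*)\rho\le2$.

Hence the face $R_3=C_3$ of $\mathcal R_\theta$ is attained with constant $T$. Together with Theorems 1 and 2(b), this proves Corollary 1(b). It also shows that, as $R_3\uparrow C_3$, the largest $r_\ell$ in $\mathcal R_\theta$ tends to its value on that face, namely
$$\psi_{\ell,\theta}(p^*)\,\max\{\rho_\ell:\rho\ge0,\ \rho^\top\mathsf G(p^*)\rho\le2\}.\tag{26}$$

For Corollary 2, Lemma 1 provides $\theta>0$ with $4b(\theta)<\kappa$. By Theorem 2(b), (26) bounds $r_\ell$ under maximal error. Its value at $\theta=0$ is strictly larger and is achievable under average error. ∎

*Proof of Proposition 1.* Group the channel uses into blocks of a fixed length $n_0$. In each block, let the covert users send $0^{n_0}$ or $1^{n_0}$. Let User 3's alphabet be one type class, with type $\hat p$ close to $p$.

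The uniform input on this class has entropy $n_0H(\hat p)-O(\log n_0)$, and its conditional entropy given the outputs is at most $n_0H_{\hat p}(X_3|Y)$. It therefore supports rate $R_3$ when $n_0$ is large and $\hat p$ is close enough to $p$.

On the block channel, the receiver's divergence is the constant $n_0\psi_{\ell,0}(\hat p)$. The warden's divergences are $O(\varepsilon^2)$, and its matrix has entries
$$\prod_{j=1}^{n_0}\big(1+\varepsilon^2\mathsf G_{\ell\ell'}(x_j)\big)-1=n_0\varepsilon^2\mathsf G_{\ell\ell'}(\hat p)+O(\varepsilon^4).$$
Apply Theorem 1 to this channel with intensities $\rho/(\varepsilon\sqrt{n_0})$. For small $\varepsilon$, (5) holds and the right side of (3) is negative. The normalization $N$ becomes $N/\sqrt{n_0}$, so the covert rates in the original normalization are $\rho_\ell\psi_{\ell,0}(\hat p)/\varepsilon$. This proves the first claim.

Weakening the warden multiplies $\mathsf G$ by $\varepsilon^2$. With unrestricted keys, it therefore multiplies the covert rates in $\mathcal R_1$ by exactly $1/\varepsilon$. Take $p=p^*$ and $R_3$ close to $C_3$. Comparing (26) at $\theta=0$ and $\theta=1$ gives the second claim. ∎

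## VIII. Summary and Discussion

Requiring reliability for every message and key changes the limits of a MAC that mixes covert and non-covert users. Suppose that the rows of $\Gamma_0$ are linearly independent and that $\kappa>4b(1)$. Then a covert 1-symbol is worth exactly $-\log\mathbb E[e^{-d_\ell(X_3)}\mid T]$ nats. This holds throughout the region when the warden can cancel User 3, and at $R_3=C_3$ otherwise. The loss can make a positive key rate necessary on channels that need none under average error.

Two cases are not determined exactly here. For strong wardens that cannot cancel User 3, our bounds below $C_3$ differ by the gap in Theorem 2(c). For weak wardens, Proposition 1 shows that clustering the 1-symbols recovers part of the loss, while Corollary 2 shows that some loss remains at $R_3=C_3$.
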